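# SUBPOLYNOMIAL WORST-CASE COMPLEXITY OF A NESTED TRUST REGION METHOD FOR DEFINABLE NONLINEAR EQUATIONS WITH HÖLDERIAN JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized trust region method for systems of nonlinear equations with a Hölderian continuous Jacobian and a bounded level set. On any family of such systems that is definable in an o-minimal structure, it finds an $\varepsilon$-stationary point of the merit function in $\varepsilon^{-o(1)}$ evaluations with high probability. For families built from restricted analytic functions and real powers, $O(\log^2(1/\varepsilon))$ evaluations suffice. No nonsingularity or error bound is assumed. The constants depend on the family, hence on the dimension, but not on the conditioning of the individual system. For methods that are not told the family, the first bound is optimal and the second is optimal up to one logarithm.

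*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C60, 03C64.

*Key words and phrases.* Nonlinear equations, modified trust region method, Hölderian continuity, Hölderian error bound, o-minimal structure, worst-case complexity.

## 1. Introduction

We are concerned with the nonlinear equations
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^m$ has a Jacobian $J$ that is Hölderian continuous of order $v\in(0,1]$. We write $X^*$ for the solution set, $\|\cdot\|$ for the 2-norm and $\phi=\frac12\|F\|^2$ for the merit function. A point is *$\varepsilon$-stationary* if $\|J^TF\|\le\varepsilon$ there. An *evaluation* returns $F$ and $J$ at one point.

A trust region method minimizes $\|F_k+J_kd\|$ over a ball. Fan [10] took the radius to be $\mu_k\|F_k\|^\delta$ and obtained superlinear convergence under the local error bound condition. The modified method of Fan and Lu [11] adds a second step computed with the same Jacobian. Ma and Fan [21] analysed it under the following condition.

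**Definition 1.1.** $F$ provides a *Hölderian error bound* of order $\gamma\in(0,1]$ near $x^*\in X^*$ if $c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma$ for some $c>0$ and all $x$ near $x^*$.

They proved that $J_k^TF_k\to0$, and they obtained a superlinear local order when $\frac1{\gamma(1+v)}<\delta<\gamma$. The superlinear results for Levenberg-Marquardt and proximal Newton methods in [1, 17, 27] likewise require at least $\gamma(1+v)>1$.

Two difficulties remain. First, the example that motivates [21], $F_i(x)=s_i|x_i|^{\alpha_i}$ with real $\alpha_i>1$, has $\gamma(1+v)\le1$, so these rates do not apply to it. Second, a local rate does not say how long one must wait for it, and the region where it holds shrinks as a system approaches a more singular one.

Fast local methods are known for several kinds of singular problems. They include deflation for isolated zeros of polynomial systems [18], an endgame for analytic systems of corank one [14], and long gradient steps under fourth-order growth [7]. Their guarantees are also local. The standard global bound for an $\varepsilon$-stationary point is $O(\varepsilon^{-(1+v)/v})$ [4]. Polynomial lower bounds hold in high dimension [3], and for general functions with Lipschitz gradient they hold already in the plane [2, 26]. Much better uniform bounds are known for polynomial systems given by their coefficients [23], but these use the algebraic description.

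We show that one qualitative hypothesis removes both difficulties.

**Definition 1.2** (cf. [8, 9]). An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^l$, called *definable* sets, with the following properties. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A family of maps $\{F_p\}$ with a finite-dimensional parameter $p$ is *definable* if $\{(p,x,F_p(x))\}$ is a definable set. It is *power-subanalytic* if it is definable in the o-minimal structure generated by the analytic functions restricted to compact cubes and the powers $t^\alpha$, $\alpha\in\mathbb R$.

The polynomial systems of a given size and degree form a power-subanalytic family. So do the systems $M(x)-y$ on a cube, where $M$ is an analytic model and $y$ is arbitrary data. So do the systems given by one formula in arithmetic operations, $\max$ and fixed real powers, with arbitrary coefficients. Formulas that also contain $\exp$ and $\log$ give definable families.

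Suppose that the level set is bounded, and let $\Lambda$ bound the scale and the Hölder constant of the problem, as in Assumption 2.2. Our main result, Theorem 3.9, says that one algorithm finds an $\varepsilon$-stationary point, with probability at least $1-\varepsilon$, within

- $C_\beta(\Lambda/\varepsilon)^\beta$ evaluations, for every $\beta>0$, on every definable family;
- $C\log^2(\Lambda/\varepsilon)$ evaluations on every power-subanalytic family.

The algorithm is not told the family, and the constants are the same for all its members and all starting points. If the stationary points in the level set solve (1), bounds of the same order hold for the distance to $X^*$ under a Hölderian error bound of any order (Corollary 3.11). Theorem 4.1 shows that no single subpolynomial function can replace the first bound, and that the second cannot be reduced to $o(\log(1/\varepsilon))$. To our knowledge, no subpolynomial bound was known under these hypotheses.

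These are results in fixed dimension and exact real arithmetic. Our constants grow at least exponentially with $n$, and the parameters are chosen for the proof, not for practical use.

The algorithm follows the floor of a valley of $\phi$ with polynomial models and corrects them by the double step of [11]. Where the floor breaks off, it solves a problem with one variable fewer. Valley following goes back to Gelfand and Tsetlin [12], and higher-order versions for least squares appear in [20, 25]. Random perturbation is taken from probability-one homotopies [5], and doubling the degree by Newton steps from [15]. The geometric estimates adapt ideas of Yomdin, Gromov and Kurdyka [13, 16, 28, 29].

Section 2 states the algorithm and proves that it terminates. Section 3 bounds its cost, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. The algorithm and global convergence

The algorithm is recursive, so we state it for a function $f$ of $r+1\le n$ variables $x=(u,t)\in\mathbb R^r\times\mathbb R$. An input $(f,x,\tau)$ is *admissible* if $0<\tau\le1/(20n)$, $f$ is continuously differentiable on $(-3,3)^{r+1}$, and on this cube
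$$\|\nabla f(y)-\nabla f(z)\|\le\|y-z\|^v,\qquad f(y)>f(x)+\tau\ \text{ if }y\notin[-1,1]^{r+1}.\tag{2}$$
Put
$$N=\frac{(n+5)(n^2+1)}v,\qquad \eta=\tau^{2/v},\qquad \kappa=\eta^N,\qquad h=\kappa^{28},\tag{3}$$
and let $\bar q$ be the largest power of two not exceeding $\log_2(1/h)$. Given $b\in\mathbb R^r$, set
$$\tilde f(u,t)=f(u,t)-b^Tu,\qquad G=\nabla_u\tilde f .$$
The zeros of $G$ form the valley floor.

The *modified trust region step* $\mathcal M(w,t,\Delta)$ is defined as follows. If $w\notin[-2,2]^r$, it is $w$. Otherwise let $B$ be the forward difference Jacobian of $G(\cdot,t)$ at $w$ with increment $\Delta$. Let $d$ and $\hat d$ solve, in turn,
$$\min_{\|d\|\le2\Delta}\|G(w,t)+Bd\|,\qquad\min_{\|\hat d\|\le2\Delta}\|G(w+d,t)+B\hat d\|,\tag{4}$$
and put $\mathcal M(w,t,\Delta)=w+d+\hat d$. Here and below, ties are broken lexicographically. When $r=0$, everything that concerns $u$ is omitted.

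**Algorithm 2.1** (The nested trust region algorithm).

*Step 0.* Given $(f,x,\tau)$ with $x=(u,t)$, draw $b$ uniformly from $[-\tau^2,\tau^2]^r$, independently of earlier draws.

*Step 1.* Replace $u$ by the output of Algorithm 2.1 for the input $(\tilde f(\cdot,t),u,h^2)$.

*Step 2.* If $|\partial_tf(u,t)|\le\tau/2$, return $(u,t)$. Otherwise set $s=-\operatorname{sign}\partial_tf(u,t)$.

*Step 3.* Set $z_i=t+sih$ and $P_1\equiv u$. For $q=1,2,4,\dots,\bar q/2$, let $P_{2q}$ be the $\mathbb R^r$-valued polynomial of degree less than $2q$ with
$$P_{2q}(z_i)=\mathcal M\big(P_q(z_i),z_i,h^{3q/4}\big),\qquad0\le i<2q.$$

*Step 4.* For $q=1,2,4,\dots,\bar q$ and $i=0,\dots,q$, form the trial point
$$t'=t+sh^{i/q},\qquad u'=\mathcal M\big(P_q(t'),t',h^{3/4}\big).$$
Keep it if it lies in $[-2,2]^{r+1}$, $\|G(u',t')\|\le h^2$ and $\tilde f(u',t')\le\tilde f(u,t)-\eta^4$. If some point is kept, move to a kept point with least $\tilde f$ and go to Step 2.

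*Step 5.* Replace $t$ by $t+s\eta$ and go to Step 1.

An *iteration* leads from one visit of Step 2 to the next within the same call. It is *successful* if it does not reach Step 5.

For the equations (1) with starting point $x_0$, our hypothesis is the following.

**Assumption 2.2.** Numbers $v\in(0,1]$, $\Lambda\ge2$ and $R\in[1,\Lambda]$ are given such that $\|F(x_0)\|\le\Lambda$, $F$ is continuously differentiable on $\Omega=x_0+(-3R,3R)^n$, and for $x,y\in\Omega$,
$$\|J(x)\|\le\Lambda,\qquad\|J(x)-J(y)\|\le\Lambda\|x-y\|^v,$$
$$\phi(x)\ge\phi(x_0)+1/\Lambda\quad\text{if }\|x-x_0\|_\infty>R.$$

Such $\Lambda$ and $R$ exist whenever $J$ is locally Hölderian continuous of order $v$ and $\{\phi\le\phi(x_0)\}$ is bounded. For $0<\varepsilon<1$, *applying the algorithm to* (1) means running it on $(f,0,\tau)$, where
$$H=10\sqrt n\Lambda^5,\qquad f(z)=\frac{\phi(x_0+Rz)}H,\qquad\tau=\frac{\varepsilon}{20n\Lambda H},\tag{5}$$
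and returning $x_0+Rz$ for the output $z$.

**Theorem 2.3.** *For an admissible input and any outcome of the draws, all recursive inputs are admissible, and Algorithm 2.1 stops after a number of evaluations bounded by a polynomial in $1/\tau$ that depends only on $n$ and $v$. Its output $x'$ satisfies*
$$x'\in[-1,1]^{r+1},\qquad\|\nabla f(x')\|\le\tau,\qquad f(x')\le f(x)+\tau.$$
*Under Assumption 2.2, applying it to (1) gives an $\varepsilon$-stationary point at which $\phi\le\phi(x_0)+\varepsilon$.*

**Proof.** We use induction on $r$. By (2), $f$ has a minimizer in $[-1,1]^{r+1}$, so $\|\nabla f\|$ and $\|\nabla\tilde f\|$ are at most $L=5\sqrt n$. Since $|b^Tu|\le3n\tau^2\le\tau/6$, we have $\tilde f>\tilde f(x)+2\tau/3$ outside $[-1,1]^{r+1}$, where $x$ is the input point.

Hence the input in Step 1 is admissible whenever that step is entered with $\tilde f\le\tilde f(x)$. The step then achieves $\|G\|\le h^2$ and raises $\tilde f$ by at most $h^2\le\eta^2$. Because $\eta\le\eta^v=\tau^2$, Step 5 lowers $\tilde f$ by at least $\eta(\tau/2-\eta^v)\ge2\eta^2$. Thus Step 1 is always entered with $\tilde f\le\tilde f(x)$.

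It follows that the points $x_k=(u_k,t_k)$ at which Step 2 is visited satisfy
$$x_k\in[-1,1]^{r+1},\qquad\|G(x_k)\|\le h^2,\tag{6}$$
$$\tilde f(x_k)-\tilde f(x_{k+1})\ge\begin{cases}\eta^4,&\text{if the iteration is successful},\\ \eta^2,&\text{otherwise}.\end{cases}\tag{7}$$
So there are $O(\eta^{-4})$ iterations. Each uses $O(\log(1/\tau))$ evaluations and at most one recursive call. At the output, $\|\nabla f\|\le h^2+\|b\|+\tau/2\le\tau$ and $f\le f(x)+h^2+\tau/3$.

Under Assumption 2.2 we have $\|F\|\le4\sqrt n\Lambda^2$ on $\Omega$. Therefore $J^TF$ has Hölder constant at most $4\sqrt n\Lambda^3+\Lambda^2(6\sqrt nR)^{1-v}\le10\sqrt n\Lambda^3$. This shows that the input (5) is admissible, and the last claim follows by scaling back. ∎

Only the running time, and not the correctness of the output, depends on chance.

## 3. Convergence rate of the algorithm

**Assumption 3.1.** On $\Omega$, the map $F$ coincides with a member of a fixed definable family $\mathcal F$.

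We use the following standard facts [8, 9].

- Sets described by first-order formulas in definable sets are definable.
- In a definable family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals. In a definable family of finite sets, the cardinalities are bounded.
- For each $q$, a definable function on an open subset of $\mathbb R^r$ is $C^q$ outside a closed definable set of dimension less than $r$.
- The boundary of a definable subset of $\mathbb R^r$ has dimension less than $r$. Definable maps do not raise dimension, and sets of dimension less than $r$ have volume zero.
- One can choose a point from each nonempty member of a definable family, definably in the parameter.

The functions passed to the recursive calls arise from $\phi$ by scaling, fixing variables and subtracting linear terms. For each $r$ they therefore lie in one definable family determined by $\mathcal F$. When forming further families, we treat $b,\tau,\eta,\kappa,h$ and similar numbers as independent parameters, so the relations (3) need not be definable.

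In the lemmas we consider one call with an admissible input. The letter $C$ denotes constants that depend only on $\mathcal F$ and $v$, and $\tau$ is assumed smaller than a positive constant of the same kind.

**Lemma 3.2.** *(a) Let $E$ range over a definable family of subsets of a fixed cube in $\mathbb R^r$. Then $\operatorname{vol}(E+[-\theta,\theta]^r)\le\operatorname{vol}E+O(\theta)$ for $0<\theta\le1$.*

*(b) Let $\psi$ range over a definable family of $C^1$ functions on open subsets of a fixed cube. Then $\operatorname{vol}\{|\psi|\le M_0,\ |\partial_i\psi|>M_1\}=O(M_0/M_1)$ for $M_0,M_1>0$.*

*The implied constants depend only on the family and the cube.*

**Proof.** (a) Thicken $E$ in one coordinate at a time. Each line in that direction meets the current set in boundedly many intervals, so its section gains length $O(\theta)$. Apply Fubini's theorem.

(b) Each line in direction $i$ meets the set in boundedly many intervals. By the mean value theorem each has length at most $2M_0/M_1$. ∎

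Call $t\in[-1,1]$ *regular* if the following holds for every $u\in[-\frac32,\frac32]^r$ with $\|G(u,t)\|\le\kappa$: the map $G(\cdot,t)$ is $C^2$ on the ball of radius $\kappa$ about $u$, and
$$\|D_uG\|,\ \|D_u^2G\|\le\kappa^{-1}\ \text{ on this ball},\qquad\|D_uG(u,t)^{-1}\|\le\kappa^{-1}.\tag{8}$$
This is a definable condition. When $r=0$, every $t$ is regular. The next lemma takes the place of an error bound.

**Lemma 3.3.** *With probability at least $1-C\eta^2$, the irregular $t$ form a set of measure at most $\eta^4$.*

**Proof.** Let $r\ge1$, so that $n\ge2$. Fix $t$ and put
$$g=\nabla_uf(\cdot,t),\qquad\theta=\eta^{n+5},\qquad\rho=\theta^{1/v},\qquad M=\rho^{-n}.$$
Then $\kappa=\rho^{n^2+1}$. Let $E$ consist of the $u\in[-2,2]^r$ such that $g$ is not $C^2$ near $u$, or a first partial derivative of a component of $g$ exceeds $M$ in modulus at $u$, or a second one exceeds $M^2$.

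Lemma 3.2(b), applied with $(M_0,M_1)=(L,M)$ and $(M,M^2)$, gives $\operatorname{vol}E\le C/M\le C\rho^r$. So $E$ contains no ball of radius larger than $C\rho$, and each of its points is within $C\rho$ of $\partial E$. By Hölderian continuity,
$$\operatorname{dist}(u,E)\le\rho\quad\Longrightarrow\quad\operatorname{dist}\big(g(u),g(\partial E)\big)\le C\theta.\tag{9}$$
The set $g(\partial E)$ has dimension less than $r$, hence volume zero. Let
$$W=\{u\in[-2,2]^r\setminus E:\ |\det Dg(u)|\le\theta\}.$$
The area formula gives $\operatorname{vol}g(W)\le C\theta$.

Suppose that $u\in[-\frac32,\frac32]^r\setminus W$ and $\operatorname{dist}(u,E)>\rho$. On the ball of radius $\rho$ about $u$ we have $\|Dg\|\le CM$ and $\|D^2g\|\le CM^2$. Also $\|Dg(u)^{-1}\|\le CM^{r-1}/\theta$. All three bounds are at most $C\rho^{-n^2}\le\kappa^{-1}$, so (8) holds at $u$.

Since $G(\cdot,t)=g-b$, it follows from (9) that $t$ can be irregular only if $b$ is within $C\theta$ of $g(\partial E)\cup g(W)$. By Lemma 3.2(a), this has probability at most $C\theta\tau^{-2r}\le C\eta^6$. Fubini's theorem and Markov's inequality give the claim. ∎

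**Lemma 3.4.** *Let $t$ be regular.*

*(a) If $u\in[-1,1]^r$ and $\|G(u,t)\|\le h^2$, then $G(\cdot,t)$ has a zero within $h$ of $u$.*

*(b) If $\xi\in[-\frac32,\frac32]^r$, $G(\xi,t)=0$ and $\|w-\xi\|\le\Delta\le\kappa^3$, then $\|\mathcal M(w,t,\Delta)-\xi\|\le\Delta^3\kappa^{-6}$.*

**Proof.** (a) By (8), the map $w\mapsto w-D_uG(u,t)^{-1}G(w,t)$ has Lipschitz constant at most $h\kappa^{-2}\le\frac12$ on the closed ball of radius $h$ about $u$. It moves $u$ by at most $h^2/\kappa\le h/2$. Hence it has a fixed point in this ball.

(b) By (8), $\|B-D_uG(\xi,t)\|\le C\Delta/\kappa$, so $\|B^{-1}\|\le2/\kappa$. For every $w'$ with $\|w'-\xi\|\le\Delta$ we obtain
$$\|w'-B^{-1}G(w',t)-\xi\|\le C\Delta\kappa^{-2}\|w'-\xi\|\le\Delta\kappa^{-3}\|w'-\xi\|\le\Delta.$$
In particular $-B^{-1}G(w',t)$ has length at most $2\Delta$, so it is the unique solution of the corresponding subproblem in (4). Apply this with $w'=w$ and then with $w'=w+d$. ∎

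For power-subanalytic families we use the preparation theorem of Lion and Rolin [19] and Miller [22] (see also [6]), in the following form. The domain of a power-subanalytic function $\psi(p,t)$, $t\in\mathbb R$, splits into finitely many definable cells. The fibres of a cell over $p$ are either all points or all open intervals. On a cell of the second kind,
$$\psi(p,t)=a_0(p)|t-c(p)|^{\alpha_0}\,U\big(a_1(p)|t-c(p)|^{\alpha_1},\dots,a_l(p)|t-c(p)|^{\alpha_l}\big).\tag{10}$$
Here $t\ne c(p)$ on the cell and the $\alpha_i$ are real constants. The argument of $U$ stays in a compact set, near which $U$ is analytic and has no zero.

**Lemma 3.5.** *For every integer $q\ge1$ there is $A\ge1$, depending only on $\mathcal F$ and $q$, with the following property. For all $f,b,\tau$ there is a set $S\subset[-1,1]$ of at most $A$ points, including $\pm1$, such that each component $I$ of $[-1,1]\setminus S$ is entirely regular or entirely irregular. If $I$ is regular, the zeros of $G$ in $[-\frac32,\frac32]^r\times I$ form the graphs of at most $A$ maps $\xi\in C^q(I)$, called branches. For each branch,*
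$$\|\xi^{(j)}(t)\|\le j!\left(\frac A{\operatorname{dist}(t,S)}\right)^j,\qquad1\le j\le q,\tag{11}$$
*and $|\partial_tf(\xi(t),t)|-\tau/4$ has constant sign on $I$. If $\mathcal F$ is power-subanalytic, $A$ can be chosen independently of $q$.*

**Proof.** For regular $t$ the zeros in the cube are isolated. Hence they are finite, and bounded, in number. When they are listed lexicographically, each is a definable function of $t$ and the parameters.

Put into $S$ the points $\pm1$ and the points where regularity or the number of zeros changes. Add the points where a coordinate $\psi$ of a zero fails to be $C^{q+1}$. Finally add the points needed to make the signs of $\psi',\dots,\psi^{(q+1)}$ and of $|\partial_tf(\xi(t),t)|-\tau/4$ constant on each component. The size of $S$ is bounded in terms of $\mathcal F$ and $q$.

Let $D=\operatorname{dist}(t,S)$ and $j\le q$. Since $|\psi^{(j)}|$ is monotone on $I$, it is at least $|\psi^{(j)}(t)|$ on one side of $t$. Take a $j$-th finite difference on that side, with increment tending to $D/j$. As $|\psi|\le\frac32$, we get
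$$|\psi^{(j)}(t)|(D/j)^j\le\tfrac32\,2^j.$$
Together with $j^j\le e^jj!$, this gives (11).

In the power-subanalytic case, replace the points that depend on $q$ by the endpoints of the fibres of the cells in (10). Then $|t-c(p)|\ge D$. For complex $z$ with $|z-t|\le\sigma D$, continue each power in (10) as
$$|t-c(p)|^{\alpha_i}\Big(1+\frac{z-t}{t-c(p)}\Big)^{\alpha_i}.$$
The second factor is $1+O(\sigma)$, so the argument of $U$ moves by $O(\sigma)$. Thus, for a small $\sigma>0$ depending only on the family, $\psi$ extends holomorphically to this disc with $|\psi(z)|\le C|\psi(t)|\le C$. Cauchy's estimate gives (11) for all $j$. ∎

**Lemma 3.6.** *Let $T\subset[-1,1]$ be an interval. The values of $\tilde f$ on $\{(u,t)\in[-1,1]^r\times T:\|G(u,t)\|\le h^2\}$ are covered by at most $C$ intervals of length at most $C(h^2+|T|)$.*

**Proof.** For each such value $y$, choose definably a point $(u(y),t(y))$ of the set at which $\tilde f=y$. The values split into at most $C$ points and open intervals on which this choice is $C^1$ with monotone coordinates. On each open interval,
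$$1=G^Tu'+\partial_tf\cdot t'\le h^2\|u'\|+L|t'|.$$
Integration bounds its length by $2nh^2+L|T|$. ∎

Now fix a power of two $q$ with $56N\le q\le\bar q$, and take $A$ and $S$ from Lemma 3.5. Put $D(t)=\operatorname{dist}(t,S)$ if $t$ is regular and $D(t)=0$ otherwise. Let
$$\mu=\frac{h^{2/q}}{2A}\ge\frac\eta{2A}.\tag{12}$$
In the next two lemmas the threshold for $\tau$ may also depend on $A$, but it depends on $q$ in no other way. The same holds for the constants $C_A$.

**Lemma 3.7.** *Let an iteration start at $(u,t)$ with $D=D(t)>\eta^4$. Then $\|u-\xi(t)\|\le h$ for some branch $\xi$, and one of the trial points $(u',t+s\ell)$ satisfies*
$$\mu D\le\ell\le D/2,\qquad\|u'-\xi(t+s\ell)\|\le h,\qquad\|G(u',t+s\ell)\|\le h^2.$$

**Proof.** The branch exists by (6) and Lemma 3.4(a). We show that, for $j=1,2,4,\dots,q$,
$$\|P_j(z_i)-\xi(z_i)\|\le h^j,\qquad0\le i<j.\tag{13}$$
This holds for $j=1$. Assume it for some $j\le q$. Let $jh\le\ell\le D/2$, and let $z$ lie between $t$ and $t+s\ell$. The $i$-th Lagrange polynomial for the nodes $z_0,\dots,z_{j-1}$ has modulus at most $(\ell/h)^{j-1}/(i!\,(j-1-i)!)$ at $z$. The interpolation error formula and (11) therefore give
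$$\|P_j(z)-\xi(z)\|\le\Big(\frac{2A\ell}D\Big)^j+h^j\,\frac{(2\ell/h)^{j-1}}{(j-1)!}.\tag{14}$$

If $j<q$, take $\ell=2jh$. Since $j\le\log_2(1/h)$, $D>\eta^4$ and $h^{-1/4}=\eta^{-7N}$, we have $\ell\le D/2$, and the right side of (14) is at most
$$h^j(4Aj/D+e^4)^j\le h^{3j/4}.$$
By Lemma 3.4(b), the corrected values have error at most $h^{9j/4}\kappa^{-6}\le h^{2j}$. This proves (13).

Next let $\ell$ be the largest of the numbers $h^{i/q}$ that does not exceed $Dh^{1/q}/(2A)$. It exists because this bound lies in $[h,1)$, and it satisfies $\ell\ge\mu D\ge\eta^5/(2A)\ge qh$. Then (14) with $j=q$ yields
$$\|P_q(t+s\ell)-\xi(t+s\ell)\|\le h+2h\le h^{3/4}.$$
By Lemma 3.4(b), $u'$ is within $h^{9/4}\kappa^{-6}=h^2\kappa$ of $\xi(t+s\ell)$. The bound on $G$ follows from (8). ∎

The algorithm may choose a different trial point and so jump to another branch. The following count allows for this.

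**Lemma 3.8.** *If the irregular set has measure at most $\eta^4$, the call makes at most $C_A$ unsuccessful iterations and at most $C_Ah^{-2/q}\log(1/\tau)$ iterations in all.*

**Proof.** For $\zeta\ge\eta^4$, the set $\{D\le\zeta\}$ is a union of at most $A$ intervals of total length at most $(2A+1)\zeta$. By (6) and Lemma 3.6, the values $\tilde f(x_k)$ with $D(t_k)\le\zeta$ are covered by $C_A$ intervals of length $C_A\zeta$. In view of (7), there are at most $C_A$ iterations with $D(t_k)\le\eta^4$, and at most $C_A$ unsuccessful iterations with $D(t_k)\le\eta^2$.

Consider an iteration with $D(t_k)>\eta^4$. Attach to it the branch $\xi$, defined on $I$, and the length $\ell$ from Lemma 3.7. Put $V(t)=\tilde f(\xi(t),t)$. As $G$ vanishes on the branch, $V'(t)=\partial_tf(\xi(t),t)$. Since $|\partial_tf(x_k)|>\tau/2$ and $h^v<\tau/4$, we have $sV'(t_k)<-\tau/4$. By Lemma 3.5 and continuity,
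$$sV'<-\tau/4\quad\text{on }I.\tag{15}$$
Note also that $2Lh<\tau\ell/8$, because $\ell\ge\eta^5/(2A)$.

The trial point of Lemma 3.7 thus lowers $\tilde f$ by at least $\tau\ell/4-2Lh\ge\tau\ell/8$. If $D(t_k)>\eta^2$, this is at least $\tau\eta^3/(16A)\ge\eta^4$, and the iteration is successful. The first claim follows.

Suppose now that the iteration is successful. Then $\tilde f(x_{k+1})$ does not exceed the value at that trial point, whether or not the point was kept. For any later iteration $i$ attached to the same branch,
$$V(t_i)\le\tilde f(x_i)+Lh\le V(t_k+s\ell)+2Lh<V(t_k+s\ell/2).$$
By (15), $s(t_i-t_k)>\mu D(t_k)/2$.

So, for the successful iterations attached to one branch, the intervals between $t_k$ and $t_k+s\mu D(t_k)/2$ are disjoint. On each of them $\frac12D(t_k)\le D\le\frac32D(t_k)$. Hence each contributes at least $\mu/3$ to
$$\int_{I\cap\{D\ge\eta^4/2\}}\frac{dt}{D(t)}\le2\log\frac2{\eta^4}.$$
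There are at most $A^2$ branches, and (12) gives the second claim. ∎

**Theorem 3.9.** *Under Assumptions 2.2 and 3.1, Algorithm 2.1 applied to (1) returns an $\varepsilon$-stationary point at which $\phi\le\phi(x_0)+\varepsilon$. Moreover:*

*(i) For every $\beta>0$ there is $C_\beta$, depending only on $\mathcal F$, $v$ and $\beta$, such that with probability at least $1-\varepsilon$ it uses at most $C_\beta(\Lambda/\varepsilon)^\beta$ evaluations.*

*(ii) If $\mathcal F$ is power-subanalytic, there is $C$, depending only on $\mathcal F$ and $v$, such that with probability at least $1-\varepsilon$ it uses at most $C\log^2(\Lambda/\varepsilon)$ evaluations.*

**Proof.** The first statement is Theorem 2.3. By (5), it suffices to prove that a call with tolerance $\tau$, including its recursive calls, costs $O(\tau^{-\beta})$, respectively $O(\log^2(1/\tau))$, with probability at least $1-\tau$. We use induction on $r$. By Theorem 2.3 we may assume that $\tau$ is below any fixed threshold.

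Write $h^2=\tau^\nu$, where $\nu=112N/v$. In case (i), fix a power of two $q\ge\max\{56N,2\nu/\beta\}$, so that $h^{-2/q}\le\tau^{-\beta/2}$. In case (ii), take $q=\bar q$, so that $h^{-2/q}\le16$. In both cases $56N\le q\le\bar q$ for small $\tau$, and $A$ is independent of $\tau$.

Apart from recursion, an iteration uses $O(\log(1/\tau))$ evaluations. By Lemmas 3.3 and 3.8, with probability at least $1-C\eta^2$ the call's own evaluations obey the required bound and it makes at most $C_A+1$ direct recursive calls. This settles $r=0$.

For $r>0$, each recursive call has an admissible input with tolerance $\tau^\nu$ and uses fresh draws. Apply the induction hypothesis to it, conditionally on the past, with $\beta/\nu$ in place of $\beta$. It obeys the required bound except with probability $\tau^\nu$. A union bound over the first $C_A+1$ such calls shows that the total failure probability is at most $C\eta^2+(C_A+1)\tau^\nu\le\tau$. ∎

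The proof uses only admissibility and definability of $f$, so it applies equally to unconstrained minimization. The bounded level set can also be exchanged for the global hypotheses of [21].

**Corollary 3.10.** *Let $F$ belong to a definable family of $C^1$ maps on $\mathbb R^n$. Suppose that $\|F(x_0)\|\le\Lambda$ and that the two bounds on $J$ in Assumption 2.2 hold on $\mathbb R^n$. Then an $\varepsilon$-stationary point can be found within the bounds of Theorem 3.9.*

**Proof.** Append the equations $\lambda(x-x_0)=0$ with $\lambda=\varepsilon/(4\Lambda)$. The new systems form a family definable in the same structure. They satisfy Assumption 2.2 with both $R$ and $\Lambda$ replaced by $8\Lambda^2/\varepsilon$. Apply the algorithm with tolerance $\varepsilon/2$. The bound on the merit function gives $\lambda\|x-x_0\|\le2\Lambda$ at the output. Hence $\|J^TF\|\le\varepsilon/2+\lambda^2\|x-x_0\|\le\varepsilon$. ∎

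We now return to the Hölderian error bound, with no relation imposed between $\gamma$ and $v$.

**Corollary 3.11.** *Fix $F$ and $x_0$ satisfying Assumptions 2.2 and 3.1. Suppose that every stationary point of $\phi$ in $\Omega$ with $\phi\le\phi(x_0)$ solves (1). Then $\|F(x)\|^2\le2\varepsilon$ at the output for all small $\varepsilon$.*

*If moreover $F$ provides a Hölderian error bound of order $\gamma$ near each solution in $\Omega$, then $\operatorname{dist}(x,X^*)=O(\varepsilon^{\gamma/2})$. Thus, with probability tending to one as $\sigma\to0$, a point within distance $\sigma$ of $X^*$ is found in $O(\sigma^{-\beta})$ evaluations for each $\beta>0$, and in $O(\log^2(1/\sigma))$ evaluations in the power-subanalytic case.*

**Proof.** The outputs lie in the compact cube $x_0+[-R,R]^n$. Every limit of outputs as $\varepsilon\to0$ is stationary with $\phi\le\phi(x_0)$, hence a solution. So $\phi$ tends to zero at the outputs, uniformly in the draws.

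On this cube, $\|\nabla\phi\|\ge\phi$ wherever $\phi$ is small enough (cf. [16]). Otherwise we could choose a definable curve $x(y)$ with $\phi(x(y))=y$ and $\|\nabla\phi(x(y))\|<y$ for all small $y>0$. Differentiation would give $\|x'(y)\|>1/y$. This is impossible, since near $y=0$ the coordinates of the curve are monotone and bounded.

Hence $\phi\le\varepsilon$ at the output. The rest follows from Definition 1.1, compactness and Theorem 3.9. ∎

The definable function $\phi$ has finitely many critical values on $\Omega$, and the hypothesis on stationary points holds if $\phi(x_0)$ is below all the positive ones. For the example $F_i=s_i|x_i|^{\alpha_i}$ it holds for every $x_0$ and all $\alpha_i>1$.

Conditioning enters only when stationarity is converted into a residual. For instance, suppose that $m=n$ and $\|J^{-1}\|\le\Lambda$ on $\Omega$. Then Theorem 3.9(ii) gives $\|F\|\le\sigma$ in $O(\log^2(\Lambda/\sigma))$ evaluations, uniformly over the family.

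## 4. Lower bounds

In this section a *method* is any measurable rule that chooses evaluation points from the tolerance, the earlier answers and a random seed. Its output counts as an evaluation point. The construction hides the solutions at the end of a narrow valley, in the spirit of [26].

We use the following theorem of Rolin, Speissegger and Wilkie [24]. Let $1\le M_0\le M_1\le\cdots$, with $M_j/j!$ log-convex and $\sum M_{j-1}/M_j=\infty$. If $|\chi^{(j)}|\le c^{j+1}M_j$ for some $c$ and all $j$ on a neighbourhood of a compact interval, then the restriction of $\chi$ to that interval is definable in an o-minimal structure.

**Theorem 4.1.** *Fix a method, and let $\omega$ be one of the following:*

*(i) any function with $\omega(\varepsilon)=O(\varepsilon^{-\beta})$ for every $\beta>0$;*

*(ii) the function $\omega(\varepsilon)=\frac1{168}\ln(1/\varepsilon)$.*

*Then there is a family of solvable systems $F_w:\mathbb R^2\to\mathbb R^2$, definable in some o-minimal structure in case (i) and power-subanalytic in case (ii), with the following properties. Its members satisfy Assumption 2.2 with $x_0=0$, $v=1$, $R=8$ and an absolute constant $\Lambda$. Along a sequence $w\to0$, with $\varepsilon=w^7$, the probability that the method finds an $\varepsilon$-stationary point for $F_w$ within $\omega(\varepsilon)$ evaluations tends to zero.*

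**Proof.** *The systems.* Let $\varphi(s)=\max\{0,1-s^2\}^2$ and $a(t)=\varphi((t-2)/4)$. For a smooth function $\psi$ on $[-2,6]$ with $\psi(0)=0$, define $F_w=(F_1,F_2)$ by
$$F_1(t,y)=w^3(t^2+y^2)+w^2\Big[0.9-a(t)\,\varphi\Big(\frac{y-\psi(t)}w\Big)\Big],$$
$$F_2(t,y)=\max\{0,t^2+y^2-49\}^2.$$
The term containing $\psi$ is zero outside
$$\Gamma=\{(t,y):-2\le t\le6,\ |y-\psi(t)|\le w\}.$$
Suppose that $w$ is small and
$$|\psi'|,\ |\psi''|\le1/10.\tag{16}$$
Then $J$ is bounded and Lipschitz on $\Omega$ uniformly in $w$, and Assumption 2.2 holds. Since $F_1(0,0)>0>F_1(2,\psi(2))$, the system is solvable.

We claim that every $w^7$-stationary point lies in $\Gamma_+=\Gamma\cap\{t>1\}$. Outside $\Gamma_+$ we have $F_1\ge w^2/50$, because $a\le(15/16)^2$ for $t\le1$.

Outside $\Gamma$ we have $\|(t,y)\|\ge w/2$, so $\|\nabla F_1\|\ge w^4$. There $F_1\nabla F_1$ and $F_2\nabla F_2$ are both nonnegative multiples of $(t,y)$.

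In $\Gamma\setminus\Gamma_+$ we have $F_2=0$. Put $s=(y-\psi(t))/w$ and
$$X=(\partial_t+\psi'\partial_y)F_1=2w^3(t+y\psi')-w^2a'(t)(1-s^2)^2,$$
$$Y=\partial_yF_1=2w^3y+4w\,a(t)\,s(1-s^2).$$
Here $|y\psi'|\le|t|/100+w/10$ and $0\le a'\le1$. Also $a'\ge1/5$ on $[-1,1]$ and $a\ge1/2$ on $[0,1]$. There are four cases.

- If $t\le-w$, then $X\le-w^4$.
- If $t>-w$ and $|s|\le\frac12$, then $X\le3w^3-w^2/10\le-w^4$.
- If $|t|<w$ and $|s|>\frac12$, then $y$ has the sign of $s$ and $|y|\ge0.4w$, so $|Y|\ge0.8w^4$.
- If $t\ge w$ and $|s|>\frac12$, then either $1-s^2\le w$ and $X\ge w^4/2$, or $|Y|\ge w^2-2w^3$.

Thus $\|J^TF\|\ge w^6/200>w^7$ outside $\Gamma_+$, which proves the claim.

*A simulated run.* We shall take $\psi=\sum_lZ_le_l$, with fixed polynomials $e_l$ and independent standard normal $Z_l$. Fix $w$ and a number $K$ of evaluations. By a rule given below, some evaluation points $(t,y)$ with $t\in[-2,6]$ are declared *exposed*. The rule depends only on $t$ and on the earlier exposed points, and it never exposes a point with $t>1$. In the simulated run, exposed points receive the true answers. All other points receive the answers for the system without the term containing $\psi$.

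If no unexposed point lies in $\Gamma$, the simulated and true runs coincide, and the method does not reach $\Gamma_+$.

Each point of the simulated run is determined by the seed and the values of $\psi,\psi'$ at the earlier exposed abscissas. Conditioning successively on these linear observations leaves $(Z_l)$ Gaussian. The component of $(Z_l)$ along any unit vector annihilated by the observations remains standard normal and independent of the orthogonal components. So if a finite sum $\sum c_le_l$ vanishes together with its derivative at the exposed abscissas, then the conditional standard deviation of $\psi(t)$ is at least $|\sum c_le_l(t)|/\|c\|$. The conditional probability that the next point $(t,y)$ lies in $\Gamma$ is therefore at most
$$\frac{w\,\|c\|}{|\sum c_le_l(t)|}.\tag{17}$$

We will show that the resulting probabilities of reaching $\Gamma_+$ are summable along a sequence $w_i\to0$. Then, for almost every $\psi$, the probabilities conditional on $\psi$ tend to zero. A small factor $c_0$ in $\psi$ will make (16) hold with positive probability, so a suitable $\psi$ exists.

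*Case (ii).* Let $\psi(t)=c_0\sum_{l\ge1}Z_l(t/12)^l$. Almost surely it is analytic on $(-12,12)$, so $\{F_w\}$ is power-subanalytic. Take $w=2^{-i}$ and $K=\lfloor\frac1{24}\ln(1/w)\rfloor$.

Let $\pi(z)=z\prod(z-t_j)$, where $t_j$ runs over the abscissas exposed so far. Expose a point with $t\in[-2,6]$ if $|\pi(t)|\le w^{1/4}$.

Suppose that some $t>1$ is exposed, and let $\Pi$ be the final polynomial. For $z\in[0,1]$, consider the first exposed abscissa $t>z$. Just before it is added, all roots of $\pi$ are at most $z$, so $|\pi(z)|\le|\pi(t)|\le w^{1/4}$. Hence $|\Pi|\le6^Kw^{1/4}$ on $[0,1]$. But $\Pi$ is monic of degree at most $K+1$, and Chebyshev's theorem gives $\max_{[0,1]}|\Pi|\ge4^{-K-1}$. This is a contradiction for small $w$.

For an unexposed point with $t\in[-2,6]$, use $\sum c_le_l=\pi^2$ in (17). We have $\pi(t)^2>w^{1/2}$ and $\|c\|\le18^{2K}/c_0\le w^{-1/4}/c_0$. The probability of reaching $\Gamma_+$ is at most $Kw^{1/4}/c_0$, which is summable over $i$.

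*Case (i).* Let $j_1=0$ and $K_0=0$. Given $j_i$, choose an integer $K_i>K_{i-1}$ so large that $\omega(w_i^7)\le K_i$, where
$$n_i=500K_i^4,\qquad\lambda_i=n_i^{-2j_i-3},\qquad w_i=\lambda_in_i^{-2}.$$
This is possible because $\omega$ is subpolynomial. Then choose $j_{i+1}$ with $\sum_{j_i<j\le j_{i+1}}1/j\ge n_i^2$. Put $m_j=n_i^2$ for $j_i<j\le j_{i+1}$, and $M_j=j!\,m_1\cdots m_j$. This sequence satisfies the hypotheses of the theorem quoted above.

With the Chebyshev polynomials $T_l$, define
$$\chi(t)=\sum_i\lambda_i\sum_{l=0}^{n_i}Z_{il}T_l(t/7),\qquad\psi(t)=c_0\,t\,\chi(t).$$
By the Borel-Cantelli lemma, almost surely there is $c'$ with $\sum_l|Z_{il}|\le c'n_i^2$ for all $i$. Since $|T_l^{(j)}|\le n_i^{2j}$ on $[-1,1]$ for $l\le n_i$, we have on $[-7,7]$
$$|\chi^{(j)}|\le c'\sum_in_i^{-1}n_i^{2(j-j_i)}\le c'M_j.$$
Hence $\{F_w\}$ is almost surely definable in an o-minimal structure.

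Take $w=w_i$ and $K=K_i$. Expose a point with $t\in[-2,6]$ if $t$ is within $1/K$ of $0$ or of an earlier exposed abscissa. Then no exposed abscissa exceeds $1$. For an unexposed point with $t\in[-2,6]$, put
$$Q(z)=\Big(1-\frac{(z-t)^2}{200}\Big)^{200K^4}\prod_j\Big(\frac{z-t_j}{t-t_j}\Big)^2,$$
where $t_j$ runs over the earlier exposed abscissas. Then $\deg Q\le n_i$ and $Q(t)=1$. On $[-7,7]$,
$$|Q(z)|\le\exp\big(2K^2|z-t|-K^4(z-t)^2\big)\le e.$$
So the coefficient vector of $Q$ in the basis $T_l(z/7)$ has norm at most $4$. Use $c_0\lambda_izQ(z)$ in (17). As $|t|>1/K$, the probability of reaching $\Gamma_+$ is at most
$$\frac{4K^2w_i}{c_0\lambda_i}=\frac{4K_i^2}{c_0n_i^2},$$
which is summable. ∎

In particular, no method has a superlinear rate that is uniform on every power-subanalytic family, however fast it may eventually converge on each member.

## 5. Conclusions

For definable families with a Hölderian continuous Jacobian and bounded level sets, a nested form of the modified trust region method finds an $\varepsilon$-stationary point in $\varepsilon^{-o(1)}$ evaluations with high probability. For power-subanalytic families it needs $O(\log^2(1/\varepsilon))$. The order of a Hölderian error bound only converts the residual into a distance, and it need not be related to the smoothness of the Jacobian. For methods that are not told the family, the first bound is optimal, while the second is within one logarithm of the lower bound. Closing this gap, and reducing the constants enough for practical computation, remain open.
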